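# Honest Confidence Bands for Large Dynamic Error Covariance Matrices: When Can Conditional Sparsity Be Verified?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the accuracy of a thresholded covariance estimator in a state-varying factor model can be guaranteed without assuming sparsity. We consider $N$ variables observed on $T$ dates, a scalar state, pervasive latent factors, and serially independent linear sub-Gaussian errors whose covariance matrix is smooth and well conditioned. We construct a uniform confidence band for this matrix, in the normalised Frobenius norm, that is valid without sparsity and narrows when sparsity holds. Suppose that the states are equally spaced, the loadings are Lipschitz, the error covariance has two bounded derivatives and $N$ is a power of $T$. Then the optimal width at matrices with boundedly many non-zero entries per row is, up to a factor $T^{o(1)}$,

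$$N^{-1/2}+T^{-2/5}+\min\{1,(N/T^5)^{2/9}\}.$$

This is also the smallest detectable departure from conditional sparsity. Dropping the sparsity assumption costs only a constant factor when $N=T^\nu$ with $4/5<\nu<16/5$. It costs a power of $T$ when $\nu>16/5$, and for $\nu>5$ there are undetectable departures of fixed size. The threshold $16/5$ is the same for independent random states when inference is conditional on them.

*Keywords*: Approximate factor model, Conditional sparsity, Honest confidence band, Minimax testing, Phase transition

*JEL classification*: C12, C14, C38

## 1 Introduction

Estimators of large covariance matrices usually rest on a structural assumption. Thresholding presumes that the matrix is sparse (Bickel and Levina, 2008; Rothman, Levina and Zhu, 2009). The POET method of Fan, Liao and Mincheva (2013) presumes *conditional sparsity*, that is, sparsity of what remains after a few pervasive factors are removed. Chen and Leng (2016) and Chen, Li and Linton (2019) let a sparse matrix move with observed variables. Wang, Peng, Li and Leng (2021), hereafter WPLL, join these two lines of work in the model

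$$X_t=B(z_t)F_t+u_t,\qquad \Sigma_X(z)=B(z)\Sigma_FB(z)'+\Sigma_u(z),\tag{1.1}$$

where $X_t\in\mathbb R^N$ and the scalar state $z_t$ are observed for $t=1,\dots,T$, and $F_t\in\mathbb R^K$ is latent. They obtain uniform convergence rates for a local version of POET, allowing $N$ to grow exponentially in a power of $T$.

These rates depend on a sparsity index that the user does not know. They also say nothing when $\Sigma_u(z)$ contains very many small correlations, which thresholding erases and which may matter greatly in aggregate. We therefore ask for a confidence band for $\Sigma_u(\cdot)$ that is *honest*, meaning that it has its nominal coverage whether or not the matrix is sparse, and that is narrow when the matrix is sparse. Such a band turns conditional sparsity into something that can be checked.

We work conditionally on states that are well spread over $[0,1]$. The loadings have Hölder smoothness $\beta\ge1$. The errors are serially independent linear transformations of independent sub-Gaussian variables, and their covariance is well conditioned with smoothness $\gamma>0$. Both this smoothness and the estimation error are measured in the normalised Frobenius norm. The smoothness orders used by WPLL are $\beta=1$ and $\gamma=2$.

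Our first result is a statistic that measures the realised error of any well-conditioned estimator computed from half of the sample, uniformly over states and without sparsity. Our second result shows that the resulting band is optimal. Let $N=T^\nu$, let the states be equally spaced, and consider matrices with a bounded number of non-zero entries per row. The smallest honest width at these matrices, and the smallest detectable departure from them, both equal $T^{-R(\nu)+o(1)}$, where

$$R(\nu)=\min\left\{\frac\nu2,\ \frac{\gamma}{2\gamma+1},\ \frac{\gamma\,(1+4\beta-\nu)_+}{4\gamma+1}\right\}.\tag{1.2}$$

The first term reflects imperfect identification. When the second term is strictly the smallest, the honest band has the same order of width as the best band that is allowed to assume sparsity.

The third term says that a larger cross-section eventually does harm. Loadings can oscillate between neighbouring states with amplitude $T^{-\beta}$. This is negligible in any single series, but across many series the oscillations form a large number of weak factors, and these can imitate a dense error covariance matrix. The term disappears if the loadings are constant, and it disappears if sparsity is assumed. It arises from the combination of features in (1.1).

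Several ingredients have precedents. Building confidence sets from an estimate of the loss on held-out data is the approach of Robins and van der Vaart (2006). Nickl and van de Geer (2013) and Carpentier, Klopp, Löffler and Nickl (2018) study adaptation of such sets to sparsity and to rank. For identically distributed data without factors, Frobenius distances are estimated by the U-statistics of Chen, Zhang and Zhong (2010) and Cai and Ma (2013). Our contrasts combine differencing (Rice, 1984) with factor proxies like those of Fan and Liao (2022). Wang, Brown, Cai and Levine (2008) show that a rough mean can obscure a scalar variance function, and Jacod and Reiss (2014) show that small jumps can imitate a Brownian component. Our lower bound is a matrix counterpart of these two effects. It also uses moment matching (Lepski, Nemirovski and Spokoiny, 1999) and the Gaussian approximation of Wishart matrices (Jiang and Li, 2015; Bubeck, Ding, Eldan and Rácz, 2016).

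Existing inference for factor models addresses different questions. Su and Wang (2017) and Wu and Zhou (2021) test constancy of loadings, and Gagliardini, Ossola and Scaillet (2019) diagnose omitted factors. Fan, Masini and Medeiros (2023) test restrictions on specified entries of a static error covariance matrix. To our knowledge, neither the optimal honest width nor the limit of testability of conditional sparsity has been determined for (1.1).

Section 2 describes the method and Section 3 states the theory. Section 4 comments on implementation, Section 5 concludes, and Appendix A contains the proofs. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms of a vector. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ are the operator, Frobenius, nuclear and entrywise maximum norms. We put $\langle A,A_1\rangle_N=\mathrm{tr}(A'A_1)/N$ and $\|A\|_N=N^{-1/2}\|A\|_F$. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$, and TV is total variation distance.

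## 2 Model and methodology

We first fix the setting, then remove the factors by local contrasts, and finally construct the band.

### 2.1 Model setting

The states lie in $[0,1]$, and all probabilities are conditional on them unless stated otherwise. We fix $K\ge1$, $\beta\ge1$, $\gamma>0$, $c_0>0$ and $C_0\ge8K$, and assume $N\ge T^{c_0}$. Generic constants $c,C>0$ may depend on these fixed quantities.

Let $\mathcal K$ be the set of symmetric $N\times N$ matrices with eigenvalues in $[1/C_0,C_0]$. Following WPLL, we call $\Sigma_u(\cdot)$ $(q,m)$-sparse, for $0\le q<1$ and $m\ge1$, if

$$\sup_z\max_i\sum_{k=1}^N|\sigma_{u,ik}(z)|^q\le m.$$

For $q=0$ the sum counts non-zero entries. Put

$$p=\lceil\log T\rceil,\quad \ell=\log(NT),\quad L=K\lceil\beta\rceil+1,\quad J=\lfloor T/(C_0Lp)\rfloor,\quad \eta=p^{\beta+1}T^{-\beta}.$$

Divide $[0,1]$ into $J$ equal cells with midpoints $\zeta_1,\dots,\zeta_J$. Divide the dates into subsamples $\mathcal T_1,\dots,\mathcal T_4$ according to $t$ modulo 4.

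### 2.2 Local contrasts and shrinkage estimation

For cell $j$, form the matrix whose columns are the $X_t$ with $t\in\mathcal T_1$ and $|z_t-\zeta_j|\le T^{-1/2}$. Let $A_j$ contain its $K$ leading left singular vectors.

In each of $\mathcal T_2,\mathcal T_3,\mathcal T_4$, take the first $Lp$ dates whose states fall in cell $j$, and split them into $p$ groups of size $L$. For a group $g$, choose a unit vector $(c_t)_{t\in g}$, as a measurable function of $A_j$ and the data in $g$, such that

$$\sum_{t\in g}c_t\,z_t^k\,A_j'X_t=0,\qquad k=0,\dots,\lceil\beta\rceil-1.\tag{2.1}$$

This is possible because (2.1) consists of $L-1$ linear equations. The contrast of the group is $Y_g=\sum_{t\in g}c_tX_t$.

Call $n$ *admissible* if $n=kp$ for an integer $k$ with $\lceil\gamma\rceil\le k\le J$. A window of size $n$ for cell $j$ is a fixed choice of $k$ consecutive cells that include cell $j$. It contains $n$ groups from each of the three subsamples. Place each group at the midpoint of its cell. Let $w_g$ be the weights that evaluate at $\zeta_j$ the least squares polynomial fit of degree $\lceil\gamma\rceil-1$. These weights reproduce polynomials of that degree, and $|w_g|\le C/n$ because the midpoints are equally spaced. For subsample $l=2,3,4$, define

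$$S_l=\sum_gw_gY_gY_g'.$$

For each admissible $n$ we obtain a *shrinkage candidate* for cell $j$ as follows. Soft-threshold the entries of $S_2$ at level $C_1\sqrt{\ell/n}$, and then truncate the eigenvalues to $[1/C_0,C_0]$.

### 2.3 Error measurement and the confidence band

Define

$$h_\star=\max\left\{\left(\frac{\sqrt p}{T}\right)^{\frac1{2\gamma+1}},\left(\frac{N\eta^4}{T}\right)^{\frac1{4\gamma+1}}\right\},\qquad \rho=h_\star^\gamma+\frac{p^{1/4}}{\sqrt N}.\tag{2.2}$$

In $\mathcal T_3$ and $\mathcal T_4$ we use the largest admissible $n$ not exceeding $\min\{N,Th_\star\}$. Let $G=(Y_g'Y_{g'})$ be the $n\times n$ matrix of inner products, where $g$ runs over the window in $\mathcal T_3$ and $g'$ over the window in $\mathcal T_4$. Obtain $\bar G$ from $G$ by reducing to $C_1\sqrt{Nn}$ every singular value above that level. For a candidate $\tilde\Sigma\in\mathcal K$, set

$$\hat e(\tilde\Sigma)=\min\left\{C_0,\ \Big|\frac1N\sum_{g,g'}w_gw_{g'}\bar G_{gg'}^2-\langle\tilde\Sigma,S_3+S_4\rangle_N+\|\tilde\Sigma\|_N^2\Big|^{1/2}\right\}.\tag{2.3}$$

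With $G$ in place of $\bar G$, the expression inside the absolute value is $\langle S_3-\tilde\Sigma,S_4-\tilde\Sigma\rangle_N$. Clipping the singular values limits the influence of the common component that survives (2.1).

For $z$ in cell $j$, let $\hat\Sigma_u(z)$ be a candidate for that cell with the smallest $\hat e$. The band consists of the $\|\cdot\|_N$-balls with centres $\hat\Sigma_u(z)$ and radii

$$r(z)=\hat e(\hat\Sigma_u(z))+C_2\rho.\tag{2.4}$$

## 3 Large-sample theory

We list the assumptions, establish coverage and width, and then show that the width cannot be improved.

### 3.1 Technical assumptions

A function with values in a normed space belongs to $\mathcal H(s)$ if two conditions hold. Its derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $C_0$, and the last of them is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $C_0$.

**Assumption 1.** *Every cell contains at least $Lp$ states from each of the four subsamples.*

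**Assumption 2.** *(a) Every row of $B(\cdot)$ belongs to $\mathcal H(\beta)$, and $\lambda_{\min}(B(z)'B(z)/N)\ge1/C_0$ for all $z$.*

*(b) With probability at least $1-1/T$, we have $\max_t|F_t|\le C_0\log T$ and, for every $j$, the average of $F_tF_t'$ over $\{t\in\mathcal T_1:|z_t-\zeta_j|\le T^{-1/2}\}$ has smallest eigenvalue at least $1/C_0$.*

**Assumption 3.** *(a) $u_t=\Sigma_u(z_t)^{1/2}\varepsilon_t$. Given the factors, the $\varepsilon_{it}$ are independent, with mean zero, variance one and $\|\varepsilon_{it}\|_{\psi_2}\le C_0$.*

*(b) $\Sigma_u(z)\in\mathcal K$ for all $z$, and $\Sigma_u(\cdot)\in\mathcal H(\gamma)$ with respect to $\|\cdot\|_N$.*

Let $\mathcal M$ be the class of models satisfying Assumptions 2 and 3. Let $\mathcal M(q,m)$ be the subclass in which $\Sigma_u(\cdot)$ is $(q,m)$-sparse.

**Remark 1.** (a) Assumption 1 holds for $z_t=t/T$. By Chernoff's bound, it also holds with probability tending to one for i.i.d. states whose density is at least $50/C_0$.

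(b) The factors need not be independent or stationary. Assumption 3 places no restriction on the pattern of $\Sigma_u(z)$, and no upper bound is imposed on $N$.

(c) In other respects our conditions are stronger than those of WPLL, who allow mixing errors and an unbounded state and who impose smoothness entry by entry.

### 3.2 Coverage and width

In the next two theorems $C_1$ is a sufficiently large constant, $C_2$ is sufficiently large given $C_1$, and $T$ exceeds a constant.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. For each cell, take at most $T$ candidates in $\mathcal K$, computed in any way from $\mathcal T_1\cup\mathcal T_2$. With probability at least $1-2/T$,*

$$\Big|\hat e(\tilde\Sigma)-\|\tilde\Sigma-\Sigma_u(z)\|_N\Big|\le C_2\rho$$

*for every cell, every $z$ in that cell and every candidate $\tilde\Sigma$ for that cell. On this event, for all $z\in[0,1]$,*

$$\|\hat\Sigma_u(z)-\Sigma_u(z)\|_N\le r(z)\le\min_{\tilde\Sigma}\|\tilde\Sigma-\Sigma_u(z)\|_N+2C_2\rho.\tag{3.1}$$

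To describe the width under sparsity, put $\theta=1-q/2$ and

$$\omega_{q,m}=\{m(\ell/T)^\theta\}^{\gamma/(2\gamma+\theta)}.$$

**Theorem 2.** *Suppose that Assumption 1 holds and the model belongs to $\mathcal M(q,m)$. There is a non-random admissible $n$ whose shrinkage candidates have error at most $C(\omega_{q,m}+N^{-1/2})$ in $\|\cdot\|_N$, uniformly in $z$, with probability at least $1-2/T$. Hence, if all shrinkage candidates are among those used in (2.4), then with probability at least $1-4/T$,*

$$\sup_zr(z)\le C(\omega_{q,m}+\rho).$$

**Remark 2.** (a) The band uses neither $q$ nor $m$, and $m$ may grow with $N$. The local POET estimator of WPLL may be added as a candidate. It should be computed from $\mathcal T_1\cup\mathcal T_2$ at the cell midpoints, with its eigenvalues truncated.

(b) The band extends to the precision matrix of $X_t$. Let $\hat\Sigma_X(z)$ be $\hat\Sigma_u(z)$ plus any positive semi-definite matrix of rank at most $K$. The difference $\Sigma_u^{-1}-\Sigma_X^{-1}$ has rank at most $K$ and operator norm at most $C_0$, and the same is true of the estimates. On the event in Theorem 1, therefore,

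$$\|\hat\Sigma_X(z)^{-1}-\Sigma_X(z)^{-1}\|_N\le C_0^2\,r(z)+2C_0\sqrt{K/N}\quad\text{for all }z.$$

(c) If the loadings are known to be constant, the remainders $r_g$ in Lemma 2 below vanish. One may then set $\eta=0$ in (2.2), for every $N$.

### 3.3 The optimal width and the limit of testability

Fix $0<\alpha<1/4$ and an integer $m\ge2$. Let $\mathrm{dist}_m(\Sigma)$ be the $\|\cdot\|_N$-distance from $\Sigma$ to the matrices with at most $m$ non-zero entries per row. A band is now any data-dependent family of balls indexed by $z$. It *covers* if $\Sigma_u(z)$ lies in its ball for all $z$, and its *width* is the supremum of its radii. For given states, we define three quantities.

- $\mathcal W$ is the infimum of the $w$ for which some band covers with probability at least $1-\alpha$ throughout $\mathcal M$, and has width at most $w$ with probability at least $1-\alpha$ throughout $\mathcal M(0,m)$.
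- $\mathcal W^\circ$ is defined in the same way, but with coverage required only on $\mathcal M(0,m)$. It is the optimal width when sparsity is assumed.
- $\mathcal D$ is the infimum of the $w$ for which some test of $\mathcal M(0,m)$, against the models in $\mathcal M$ with $\sup_z\mathrm{dist}_m(\Sigma_u(z))>w$, has both error probabilities uniformly at most $2\alpha$.

Put $\nu_-=2\gamma/(2\gamma+1)$ and $\nu_+=4\beta-\nu_-$. The following theorem is our main result.

**Theorem 3.** *Let $T\to\infty$ with $\log N/\log T\to\nu\in(0,\infty)$, and let $R(\nu)$ be given by (1.2).*

*(a) Let the states satisfy Assumption 1. If $\nu\le\nu_+$, then $\mathcal W$ and $\mathcal D$ both equal $T^{-R(\nu)+o(1)}$. If $\nu>\nu_-$, then*

$$\mathcal W^\circ\asymp(\log T/T)^{\gamma/(2\gamma+1)}.$$

*If $\nu_-<\nu<\nu_+$, then $\mathcal W\asymp\mathcal W^\circ$.*

*(b) Let $z_t=t/T$. Then $\mathcal W$ and $\mathcal D$ both equal $T^{-R(\nu)+o(1)}$ for every $\nu$. Both are bounded away from zero if $\nu>1+4\beta$.*

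*(c) Let the states be i.i.d. with density between $50/C_0$ and $C_0$. If $\nu>\nu_+$, there is $\delta>0$ such that $\mathcal W$ and $\mathcal D$ are at least $T^\delta\mathcal W^\circ$. If $\nu>1+8\beta$, both are at least a positive constant. These statements hold with probability tending to one over the states.*

**Remark 3.** (a) For $\beta=1$ and $\gamma=2$ we have $\nu_-=4/5$ and $\nu_+=16/5$, and part (b) gives the formula in the abstract. When $\nu>5$, a sparse $\Sigma_u(\cdot)$ can still be estimated at rate $(\log T/T)^{2/5}$. Yet no honest band shrinks uniformly over the sparse class.

(b) For $\nu_-<\nu<\nu_+$ we have $\rho=o(\mathcal W^\circ)$. By (3.1), the radius then exceeds the realised error by a negligible fraction of the minimax rate. The proof of (A.10) shows that in this range the order of $\rho$ in Theorem 1 is optimal, including its logarithm.

(c) The least favourable models for $\nu>\nu_+$ have Gaussian errors and factors with independent $\pm1$ coordinates. Under the null their error covariance is a multiple of the identity. The obstruction persists if these factors are observed. We do not claim it for every prescribed factor distribution.

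(d) The operator norm cannot replace $\|\cdot\|_N$ in the band for $\Sigma_u$. The proof of (A.9) gives a sparse and a non-sparse model with the same data distribution whose error covariances differ by one in operator norm.

## 4 Practical issues

### 4.1 The number of factors

Theorems 1 and 2 need only a fixed upper bound $\bar K\ge K$. Use $\bar K$ singular vectors in $A_j$ and take $L=\bar K\lceil\beta\rceil+1$. The matrix $A_j'B(z)$ in the proof of Lemma 2 still has $K$ singular values of order $\sqrt N$. That proof goes through with the Moore–Penrose inverse in place of the inverse.

### 4.2 Tuning parameters

The window of the centre is selected separately in each cell by minimising $\hat e$, and (3.1) is an oracle inequality for this choice. The constants $C_1$ and $C_2$ depend on the bounds defining $\mathcal M$, and the smoothness orders are taken as given. We have not optimised these constants or studied their numerical calibration. The computations consist of singular value decompositions, small linear systems and matrix products.

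## 5 Conclusions

Under Assumptions 1–3, and for $N=T^\nu$ with $\nu_-<\nu<\nu_+$, the Frobenius accuracy promised by conditional sparsity can be confirmed from the data without assuming it. For larger $N$, variation in the loadings makes confirmation polynomially harder than estimation. For equally spaced states we have determined the exponent at every polynomial dimension.

Several questions remain open. For random states we have located the threshold $\nu_+$ but not the exact exponent beyond it, where unusually close states may help. Serially correlated errors, several state variables and loadings with $\beta<1$ also require further arguments.

## Appendix A: Proofs

### Appendix A.1: Technical lemmas

Lemmas 1 and 2 serve the upper bounds. Lemmas 3 and 4 give the lower bound for large $N$.

**Lemma 1.** *Let $\tilde U$ have columns $\tilde u_t=\Gamma_t\varepsilon_t$, $t=1,\dots,k$. Here the $\Gamma_t$ are non-random with $\|\Gamma_t\|\le C$, and the $\varepsilon_{it}$ are independent and centred with $\|\varepsilon_{it}\|_{\psi_2}\le C_0$. Let $V$ be a non-random $N\times N$ matrix and $V_1$ a non-random $N\times k'$ matrix. Then*

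*(a) $\|\tilde u_s'V\tilde u_t-\mathsf E\,\tilde u_s'V\tilde u_t\|_{\psi_1}\le C\|V\|_F$ for all $s,t$;*

*(b) $\|V_1'\tilde U\|\le C\|V_1\|\sqrt{k+k'+x}$ with probability at least $1-2e^{-x}$.*

**Proof.** Part (a) follows from the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For (b), the variable $a'V_1'\tilde Ub$ has $\psi_2$-norm at most $C\|V_1\|$ for unit vectors $a,b$. Take a union bound over $1/4$-nets of the two unit spheres, which give at most $9^{k+k'}$ pairs. ∎

Put $\chi_n=(n/T)^\gamma+n^{-1/2}+N^{-1/2}$.

**Lemma 2.** *Suppose that Assumptions 1–3 hold, and condition on the factors and on $\mathcal T_1$. Outside a set of such outcomes with probability $1/T+O(T^{-2})$, we can write $Y_g=Y_g^\circ+r_g$ so that, for every cell $j$, window size $n$ and subsample $l\ge2$,*

$$S_l^\circ:=\sum_gw_gY_g^\circ Y_g^{\circ\prime}=\Sigma_u(\zeta_j)+\Delta_l+\Xi_l.$$

*All of these terms depend only on subsample $l$, and the following statements hold.*

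*(a) The matrix $\mathbf Y_l^\circ$ with columns $Y_g^\circ$ equals $\tilde U_lQ_l$, where $\|Q_l\|=1$ and $\tilde U_l$ has $Ln$ columns as in Lemma 1.*

*(b) $\|\Delta_l\|_N\le C\chi_n$, and $\|\Sigma_u(z)-\Sigma_u(\zeta_j)\|_N\le C\chi_n$ for $z$ in cell $j$.*

*(c) For non-random $V$ and $0<x\le5n$, we have $|\mathrm{tr}(V'\Xi_l)|\le C\|V\|_F\sqrt{x/n}$ with probability at least $1-2e^{-x}$.*

*(d) With probability $1-O(T^{-2})$, all groups satisfy $|r_g|_\infty\le C\eta$, $|Y_g^\circ|\le C\sqrt N$ and $|Y_g^\circ|_\infty\le C\sqrt\ell$.*

**Proof.** Work on the event in Assumption 2(b). The matrix defining $A_j$ has $n_1\ge c\sqrt T$ columns. After division by $\sqrt{Nn_1}$, it is the sum of two matrices. The first has the column space of $B(\zeta_j)$ and $K$-th singular value at least $1/C_0$. By Lipschitz continuity of the loadings and Lemma 1(b), the second has norm

$$O(T^{-1/2}\log T+N^{-1/2}+n_1^{-1/2})=o(1)$$

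for all $j$, with probability $1-O(T^{-2})$. Wedin's perturbation theorem shows that $A_jA_j'$ is within $o(1)$ of the projection onto that column space. Hence all singular values of $A_j'B(z)$ are at least $c\sqrt N$ on cell $j$.

On this cell define $H(z)=B(z)\{A_j'B(z)\}^{-1}$. The function $A_j'B/\sqrt N$ and its inverse have bounded Hölder norms of order $\beta$. The same is therefore true of each row of $\sqrt NH$. Since $HA_j'B=B$,

$$X_t=H(z_t)A_j'X_t+\tilde u_t,\qquad \tilde u_t=\{I-H(z_t)A_j'\}u_t.$$

Let $H^*$ be the Taylor polynomial of $H$ at $\zeta_j$ of degree $\lceil\beta\rceil-1$. By (2.1), $Y_g=Y_g^\circ+r_g$ with

$$Y_g^\circ=\sum_{t\in g}c_t\tilde u_t,\qquad r_g=\sum_{t\in g}c_t\{H(z_t)-H^*(z_t)\}A_j'X_t.$$

The groups are disjoint and the contrast vectors have unit length, which gives (a).

With probability $1-O(T^{-2})$ we have $|u_t|\le C\sqrt N$ and $|\tilde u_t|_\infty\le C\sqrt\ell$ for all relevant $t$, and then $|X_t|\le Cp\sqrt N$. Each row of $H-H^*$ has norm at most $CN^{-1/2}J^{-\beta}$. This gives (d).

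The coefficients $c_t$ depend on the errors, so the mean of $Y_g^\circ Y_g^{\circ\prime}$ needs care. Write

$$Y_g^\circ Y_g^{\circ\prime}=\sum_{t\in g}c_t^2\,\mathrm{Var}(\tilde u_t)+\xi_g,\qquad \xi_g=\sum_{s,t\in g}c_sc_t(\tilde u_s\tilde u_t'-\mathsf E\,\tilde u_s\tilde u_t').$$

Because $|c_t|\le1$ and $L$ is fixed, Lemma 1(a) yields $\|\mathrm{tr}(V'\xi_g)\|_{\psi_1}\le C\|V\|_F$, however the $c_t$ are chosen. Taking $V=\mathsf E\xi_g$ gives $\|\mathsf E\xi_g\|_F\le C$. Set $\Xi_l=\sum_gw_g(\xi_g-\mathsf E\xi_g)$. The groups are independent, so Bernstein's inequality gives (c).

It remains to bound $\Delta_l$, using $\sum_g|w_g|\le C$. In $\|\cdot\|_N$, the terms $\mathsf E\xi_g$ contribute $O(N^{-1/2})$. So do the terms $\mathrm{Var}(\tilde u_t)-\Sigma_u(z_t)$, which have rank at most $2K$ and bounded operator norm. Moving each $z_t$ to the midpoint of its cell costs $O(J^{-\min(\gamma,1)})$. This is $O((n/T)^\gamma)$ if $\gamma\le1$ and $O(n^{-1/2})$ if $\gamma>1$. Finally, polynomial reproduction over a window of length $O(n/T)$ leaves a bias $O((n/T)^\gamma)$. This proves (b). ∎

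The next lemma says that, in Gaussian noise, a compound Poisson sum can stand in for an additional Gaussian term.

**Lemma 3.** *Let $Z$ be standard Gaussian in a Euclidean space. Let $S,S',S_1,S_2,\dots$ be i.i.d. bounded centred vectors with $\mathsf E|\langle S,S'\rangle|^l\le l!\,C_*^{2l}$ for all $l\ge1$. Let $\Lambda_0,\Lambda_1$ be finite measures on a bounded interval, put $\mu_l=\int x^l\,d(\Lambda_0-\Lambda_1)$, and suppose $\mu_2\ge0$. For $\iota=0,1$, let $P_\iota$ be the law of*

$$Z+\sum_ix_iS_i+\iota Z^*,$$

*where $\{x_i\}$ is a Poisson process with intensity $\Lambda_\iota$, $Z^*\sim N(0,\mu_2\mathrm{Cov}\,S)$, and all components are independent. Then*

$$\mathrm{TV}(P_0,P_1)\le\sum_{l\ge3}C_*^l|\mu_l|.$$

**Proof.** Let $\Phi$ be the law of $Z$. Write $P_\iota=\Phi*Q_\iota^1$, where $Q_\iota^t$ is the convolution semigroup obtained by multiplying the intensity and the covariance of $Z^*$ by $t$. Convolution does not increase total variation. Replacing the factors $Q_0^{1/k}$ by $Q_1^{1/k}$ one at a time therefore gives, for every integer $k\ge1$,

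$$\mathrm{TV}(P_0,P_1)\le k\,\mathrm{TV}(\Phi*Q_0^{1/k},\Phi*Q_1^{1/k}).\tag{A.1}$$

The density of $Z+xS$ with respect to $\Phi$ has the Hermite expansion

$$\mathsf E\exp\{x\langle y,S\rangle-x^2|S|^2/2\}=\sum_{l\ge0}x^lH_l(y),$$

which converges in $L_2(\Phi)$ because $S$ is bounded. Here $H_0=1$, $H_1=0$ and $H_2(y)=\frac12\mathsf E\{\langle y,S\rangle^2-|S|^2\}$. The orthogonality relations of Hermite polynomials give

$$\|H_l\|_{L_2(\Phi)}^2=\mathsf E\langle S,S'\rangle^l/l!\le C_*^{2l}.$$

As $t\to0$, the Poisson component changes the density by $t\sum_{l\ge2}H_l\int x^ld\Lambda_\iota+o(t)$ in $L_1(\Phi)$, since two or more points occur with probability $O(t^2)$. Differentiating the Gaussian density shows that the Gaussian component changes it by $\iota t\mu_2H_2+o(t)$. These first-order changes add. The terms in $H_2$ cancel between the two laws, so the densities of $\Phi*Q_0^t$ and $\Phi*Q_1^t$ differ by $t\sum_{l\ge3}\mu_lH_l+o(t)$. Let $k\to\infty$ in (A.1). ∎

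All lower bounds use the following conventions.

*The base model* has $\Sigma_u=I$, Gaussian errors and constant loadings $B_0$ with $B_0'B_0=NI_K$. The columns of $B_0$ are multiples of indicators of disjoint sets of size at least $N/(2K)$, so its rows have norm at most $\sqrt{2K}$. Unless stated otherwise, the factor coordinates are independent random signs. Assumption 2(b) holds for large $T$, for these factors and for standard normal ones. When a construction needs $N$ even and $N$ is odd, we leave the last variable unperturbed. This changes distances by a factor $1+o(1)$, so we write such proofs for even $N$.

*Bumps.* For an interval of length $h$ in $[0,1]$, let $\psi$ be a rescaled copy of a fixed smooth function, supported in its interior, with values in $[0,1]$ and maximum one. Put $\kappa=c_*h^\gamma$. We take $c_*\le1/4$ small enough that $I+\kappa\psi(z)M$ satisfies Assumption 3(b) whenever $M$ is symmetric with $\|M\|\le2$.

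*Distance from sparsity.* Discarding the diagonal and $m$ further entries in each row shows that, for every scalar $a$,

$$\mathrm{dist}_m(aI+M)^2\ge\|M\|_N^2-(m+1)\|M\|_{\max}^2.\tag{A.2}$$

We use two random symmetric orthogonal matrices,

$$M_1=O\begin{pmatrix}I_{N/2}&0\\0&-I_{N/2}\end{pmatrix}O',\qquad M_2=\begin{pmatrix}0&O\\O'&0\end{pmatrix},$$

where $O$ is Haar orthogonal of the appropriate size. Their entries are centred Lipschitz functions of $O$. Concentration of Haar measure (Meckes, 2019, Chapter 5) gives $\|M_i\|_{\max}=O_P(\sqrt{\log N/N})$. Thus, with probability tending to one, $\mathrm{dist}_m(aI+\kappa M_i)\ge\kappa/2$ for all $a$.

*Reduction to two priors.* Suppose that one prior gives mass $1-o(1)$ to $\mathcal M(0,m)$, and another gives mass $1-o(1)$ to models in $\mathcal M$ with $\sup_z\mathrm{dist}_m(\Sigma_u(z))\ge w$. If the induced laws of the data are at total variation $o(1)$, the two maximal error probabilities of any test sum to at least $1-o(1)>4\alpha$. Hence $\mathcal D\ge w$ for large $T$.

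**Lemma 4.** *Suppose that Assumption 1 holds, and fix $\delta>0$. Let an interval of length $h$ contain $n\ge1$ states. Suppose that all but $n_0$ of them are isolated, meaning at distance at least $d\le1$ from every other state. If $\kappa=c_*h^\gamma$ and*

$$n^3/N\to0,\qquad T^{2\delta}\kappa^2\sqrt{n/N}\,\log N\le d^{2\beta},\qquad T^{2\delta}\kappa^2\sqrt{nn_0}\le1,\tag{A.3}$$

*then $\mathcal D\ge\kappa/2$ for large $T$.*

**Proof.** Constants in this proof may depend on $\delta$. Number the dates whose states lie in the interval as $t=1,\dots,n$. Put $\psi_t=\psi(z_t)$. Let $a_t=\psi_t$ if $z_t$ is isolated and $a_t=0$ otherwise.

*Step 1: the priors.* Put $\lambda=T^{-\delta}$, and fix an integer $k\ge3$ with $(k-1)\delta>1$. Vandermonde matrices are invertible, so there are numbers $\vartheta_1,\dots,\vartheta_k$ with $\sum_{i=1}^k\vartheta_ii^l=\mathbf 1\{l=2\}$ for $l=1,\dots,k$. Consider the signed measure with mass $n\kappa^2\lambda^{-2}\vartheta_i$ at the point $i\lambda$. Let $\Lambda_0$ and $\Lambda_1$ be its positive and negative parts. In the notation of Lemma 3,

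$$\mu_2=n\kappa^2,\qquad \mu_3=\dots=\mu_k=0,\qquad \int x^l\,d(\Lambda_0+\Lambda_1)\le Cn\kappa^2(k\lambda)^{l-2}\quad(l\ge1).\tag{A.4}$$

Under prior $\iota\in\{0,1\}$, draw the following independently:

- a Poisson process $\{x_i\}$ with intensity $\Lambda_\iota$;
- vectors $v_i\sim N(0,I_N)$;
- variables $\sigma_{it}$ equal to $0,\sqrt3,-\sqrt3$ with probabilities $2/3,1/6,1/6$;
- the matrix $M_1$.

The first four moments of $\sigma_{it}$ are those of a standard normal variable. Put

$$\tau_i=\frac{x_i}{\sqrt{nN}},\qquad\bar\tau=\sum_i\tau_i,\qquad g_{it}=\sqrt{a_t}\,\sigma_{it},\qquad f_t=\sum_i\sqrt{\tau_i}\,g_{it}v_i.$$

Let $\phi$ be a fixed smooth function supported in $(-1/2,1/2)$ with $\phi(0)=1$. Obtain $B(z)$ by adding $\sum_tf_t\,\phi((z-z_t)/d)$ to the first column of $B_0$. Set

$$\Sigma_u(z)=\{1-\bar\tau\psi(z)\}I+\iota\,\kappa\psi(z)M_1.$$

*Step 2: the priors lie in the required classes.* By (A.4),

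$$\mathsf E\bar\tau\le C\kappa^2\lambda^{-1}\sqrt{n/N}.\tag{A.5}$$

The second condition in (A.3) then gives $\bar\tau\log N=o_P(d^{2\beta})$ and $\mathsf E\bar\tau/\kappa\le C(n/N)^{1/4}\to0$. Given the $x_i$ and $\sigma_{it}$, the entries of $f_t$ are centred Gaussian with variance at most $3\bar\tau$. Hence $\max_t|f_t|_\infty=o_P(d^\beta)$.

The non-zero loading bumps have disjoint supports, and each vanishes at all other states. The rows of the perturbation therefore have $\beta$-Hölder norms that are uniformly $o_P(1)$. Thus the model belongs to $\mathcal M$ with probability $1-o(1)$. Under prior 0, $\Sigma_u(z)$ is diagonal. Under prior 1, its distance from sparsity at the maximum of $\psi$ is at least $\kappa/2$ with probability $1-o(1)$.

On the event $\bar\tau>\kappa$, which has vanishing probability, we use the base model so that the data law is always defined. This affects the total variation bounds below by $o(1)$.

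*Step 3: reduction to Wishart matrices.* Reveal the factors to the statistician. Dates outside the interval have the same law under both priors. The remaining information is the $N\times n$ matrix $\mathbf y$ with columns

$$F_{t1}(X_t-B_0F_t)=f_t+F_{t1}u_t,$$

whose law does not depend on the factors. Under each prior this law is invariant under left multiplication by orthogonal matrices. The conditional law of $\mathbf y$ given $\mathbf y'\mathbf y$ is therefore the same under both priors, and it suffices to compare the laws of $\mathbf y'\mathbf y$.

Write $g_i=(g_{i1},\dots,g_{in})'$ and define

$$E_1=\sum_i\tau_i\{g_ig_i'-\mathrm{diag}(a_t)\},\qquad E_2=-\bar\tau\,\mathrm{diag}(\psi_t-a_t),\qquad E=E_1+E_2,$$

together with $D_\pm=I_n\pm\iota\kappa\,\mathrm{diag}(\psi_t)$. Condition on the $x_i$, the $\sigma_{it}$ and $O$. The rows of $O'\mathbf y$ are then independent centred Gaussian vectors. Half of them have covariance $D_++E$ and half have covariance $D_-+E$. Thus $\mathbf y'\mathbf y$ is distributed as

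$$\sum_\pm(D_\pm+E)^{1/2}W_\pm(D_\pm+E)^{1/2},$$

where $W_\pm$ are independent standard $n\times n$ Wishart matrices with $N/2$ degrees of freedom, independent of $E$.

*Step 4: reduction to a Gaussian shift.* Give the symmetric $n\times n$ matrices the inner product $\frac12\mathrm{tr}(AA_1)$. A standard Gaussian element $Z$ of this space has independent entries on and above the diagonal, with variances 2 and 1 respectively. We use the following theorem of Jiang and Li (2015) and Bubeck, Ding, Eldan and Rácz (2016):

> If $N'/n^3\to\infty$, the total variation distance between a standard $n\times n$ Wishart matrix with $N'$ degrees of freedom and $N'I_n+\sqrt{N'}Z$ tends to zero.

It follows that, up to $o(1)$ in total variation, $(\mathbf y'\mathbf y-NI_n)/\sqrt N$ has the law of

$$\sqrt NE+2^{-1/2}\sum_\pm(D_\pm+E)^{1/2}Z_\pm(D_\pm+E)^{1/2},\tag{A.6}$$

where $Z_\pm$ are independent copies of $Z$.

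The summands of $E_1$ are conditionally independent and centred, so (A.4) gives $\mathsf E\|E_1\|_F^2\le Cn^2/N$. By (A.5) and the third condition in (A.3),

$$\sqrt N\|E_2\|_F\le\sqrt{Nn_0}\,\bar\tau=O_P(\lambda).$$

For Gaussian laws with well-conditioned covariances, Pinsker's inequality bounds total variation by a constant times the sum of two distances: that between the means, and the Hilbert–Schmidt distance between the covariances. We apply this three times, conditionally on $E$.

First, for a positive definite $V$, the covariance operator of $V^{1/2}ZV^{1/2}$ is $A\mapsto VAV$. Deleting $E$ from the square roots in (A.6) therefore costs at most $C\sqrt n\|E\|_F=o_P(1)$. The noise that results has independent entries with variances $(1+\iota\kappa^2\psi_s\psi_t)\mathrm{Var}(Z_{st})$.

Second, replacing $\psi_s\psi_t$ by $a_sa_t$ changes at most $nn_0$ of these variances. It costs at most $C\kappa^2\sqrt{nn_0}=o(1)$.

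Third, deleting the shift $\sqrt NE_2$ costs $O_P(\lambda)$.

Total variation is bounded by one, so all three costs also tend to zero on average.

*Step 5: conclusion.* Put $S_i=\{g_ig_i'-\mathrm{diag}(a_t)\}/\sqrt n$, so that $\sqrt NE_1=\sum_ix_iS_i$. The entries of $S_i$ on and above the diagonal are centred and uncorrelated, with variances $a_sa_t\mathrm{Var}(Z_{st})/n$. On the diagonal this uses $\mathsf E\sigma_{it}^4=3$. Since $\mu_2=n\kappa^2$, the two laws left by Step 4 are exactly $P_0$ and $P_1$ of Lemma 3.

Moreover, $|\langle S_1,S_2\rangle|\le(g_1'g_2)^2/n+C$, and $g_1'g_2$ is a sum of $n$ independent bounded centred variables. By Hoeffding's inequality, the moment condition of Lemma 3 holds with an absolute constant $C_*$. Lemma 3 and (A.4) now give

$$\mathrm{TV}(P_0,P_1)\le Cn\kappa^2\sum_{l>k}C_*^l(k\lambda)^{l-2}\le CT\lambda^{k-1}\to0.$$

The reduction to two priors completes the proof. ∎

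### Appendix A.2: Proofs of the main theorems

**Proof of Theorem 1.** Both $\hat e$ and the true error are at most $C_0$, so we may assume $h_\star\le1$. Then $n\asymp\min\{N,Th_\star\}$ and $p\le n\le N$.

Condition on the factors and on $\mathcal T_1\cup\mathcal T_2$, outside the exceptional set of Lemma 2. The candidates are now non-random. Below we use Lemma 2(d) once, and Lemmas 1(b) and 2(c) with $x=5p$ at most $CT^2$ times. The total failure probability is thus $1/T+O(T^{-2})$.

Fix a cell and a candidate. Put $D=\Sigma_u(\zeta_j)-\tilde\Sigma$ and $e=\|D\|_N$.

*The statistic without remainders.* By Lemmas 1(b) and 2(a), $\|\tilde U_l\|\le C\sqrt N$. The matrix $S_l^\circ$ has rank at most $n$ and operator norm at most $CN/n$. Hence $\|S_l^\circ-\tilde\Sigma\|_N\le C\sqrt{N/n}$. Expand

$$\langle S_3^\circ-\tilde\Sigma,S_4^\circ-\tilde\Sigma\rangle_N=\langle D+\Delta_3,D+\Delta_4\rangle_N+\langle S_3^\circ-\tilde\Sigma,\Xi_4\rangle_N+\langle\Xi_3,D+\Delta_4\rangle_N.$$

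The first term is $e^2+O(e\chi_n+\chi_n^2)$. For $V$ independent of $\Xi_l$, Lemma 2(c) gives

$$|\langle V,\Xi_l\rangle_N|\le C\|V\|_N\sqrt{p/(nN)}.$$

The two subsamples are independent, so each of the other two terms is $O(\sqrt p/n)$. Therefore

$$\big|\langle S_3^\circ-\tilde\Sigma,S_4^\circ-\tilde\Sigma\rangle_N-e^2\big|\le C(e\chi_n+\chi_n^2+\sqrt p/n).\tag{A.7}$$

*The effect of the remainders.* Let $G^\circ=\mathbf Y_3^{\circ\prime}\mathbf Y_4^\circ$. By Lemma 1(b), applied conditionally on $\mathcal T_3$,

$$\|G^\circ\|\le\|\tilde U_3'\tilde U_4\|\le C_1\sqrt{Nn}$$

if $C_1$ is large enough. Write $s_i(\cdot)$ for the ordered singular values. Mirsky's (1960) inequality gives

$$\|G-\bar G\|_*=\sum_i\{s_i(G)-C_1\sqrt{Nn}\}_+\le\sum_i|s_i(G)-s_i(G^\circ)|\le\|G-G^\circ\|_*.$$

Consequently $\|\bar G-G^\circ\|_*\le2\|G-G^\circ\|_*$.

Let $\mathbf R_l$ have columns $r_g$, each of length at most $C\sqrt N\eta$. Then

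$$G-G^\circ=\mathbf R_3'\mathbf R_4+\mathbf R_3'\mathbf Y_4^\circ+\mathbf Y_3^{\circ\prime}\mathbf R_4.$$

The first term has nuclear norm at most $\|\mathbf R_3\|_F\|\mathbf R_4\|_F\le CnN\eta^2$. By independence and Lemma 1(b), each of the $n$ rows of the second term has length at most $C\sqrt{Nn}\,\eta$. The same holds for the columns of the third term. Hence

$$\|\bar G-G^\circ\|_*\le C(nN\eta^2+n\sqrt{Nn}\,\eta).$$

With $W=\mathrm{diag}(w_g)$, we obtain

$$\begin{aligned}\frac1N\Big|\sum_{g,g'}w_gw_{g'}(\bar G_{gg'}^2-G_{gg'}^{\circ2})\Big|&=\frac1N\big|\mathrm{tr}\{(\bar G-G^\circ)'W(\bar G+G^\circ)W\}\big|\\&\le\frac{C\sqrt{Nn}}{Nn^2}\|\bar G-G^\circ\|_*\le C\big(\sqrt{N/n}\,\eta^2+\eta\big).\end{aligned}\tag{A.8}$$

Also,

$$|\langle\tilde\Sigma,S_l-S_l^\circ\rangle_N|\le CN^{-1}\max_g(|r_g||Y_g^\circ|+|r_g|^2)\le C\eta.$$

*Conclusion.* Since $\beta\ge1$ and $\rho^2\ge T^{-2\gamma/(2\gamma+1)}$, we have $\eta\le C\rho^2$. The definitions of $h_\star$ and $n$ give

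$$\chi_n^2+\sqrt p/n+\sqrt{N/n}\,\eta^2\le C\rho^2.$$

Let $\check e$ be the statistic (2.3) before truncation at $C_0$. By (A.7) and (A.8), $|\check e^2-e^2|\le C(e\rho+\rho^2)$. If $e\ge\rho$, divide by $\check e+e$. If $e<\rho$, use $|\check e-e|\le|\check e^2-e^2|^{1/2}$. In both cases $|\check e-e|\le C\rho$.

Truncation does not increase this difference, and Lemma 2(b) extends the bound from $\zeta_j$ to the whole cell. Inequality (3.1) follows from (2.4) and the definition of $\hat\Sigma_u(z)$. ∎

**Proof of Theorem 2.** We may assume that $\omega_{q,m}$ is smaller than a small constant, since all errors are at most $C_0$. Choose an admissible $n\asymp T\omega_{q,m}^{1/\gamma}$. Then $m(\ell/n)^\theta\asymp\omega_{q,m}^2$, and in particular $n\ge\ell$. Write

$$S_2=\Sigma_u(\zeta_j)+\Delta_2+\Psi,\qquad \Psi=\Xi_2+S_2-S_2^\circ.$$

Apply Lemma 2(c) to every entry and every cell with $x=5\ell$. This gives $\|\Xi_2\|_{\max}\le C\sqrt{\ell/n}$. Lemma 2(d) gives $\|S_2-S_2^\circ\|_{\max}\le C\eta\sqrt\ell\le C\sqrt{\ell/n}$. Thus $\|\Psi\|_{\max}\le\lambda_n:=C_1\sqrt{\ell/n}$ in all cells, with probability at least $1-2/T$.

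If $|x|\le\lambda_n$, soft-thresholding $\sigma+x$ at level $\lambda_n$ estimates $\sigma$ with error at most $\min\{|\sigma|,2\lambda_n\}$. By sparsity, the squares of these errors sum to at most $m(2\lambda_n)^{2-q}$ in each row. Soft-thresholding is 1-Lipschitz, so $\Delta_2$ adds at most $\|\Delta_2\|_N$. Eigenvalue truncation is the Frobenius projection onto the convex set $\mathcal K$, so it cannot increase the error.

The error on the whole cell is therefore at most

$$C\{\sqrt m\,(\ell/n)^{\theta/2}+\chi_n\}\le C(\omega_{q,m}+N^{-1/2}).$$

The bound on $r(z)$ follows from (3.1). ∎

**Proof of Theorem 3.** We prove the upper bounds, then three lower bounds valid for all states satisfying Assumption 1, and finally apply Lemma 4.

*Upper bounds.* Theorems 1 and 2, together with the trivial band of radius $C_0$, give

$$\mathcal W\le C\min\{1,\omega_{0,m}+\rho\}=T^{-R(\nu)+o(1)},\qquad \mathcal W^\circ\le C(\omega_{0,m}+N^{-1/2}).$$

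Given a band as in the definition of $\mathcal W$, accept the null if its width is at most $w$ and each of its balls contains a matrix with at most $m$ non-zero entries per row. Under the null, this test rejects with probability at most $2\alpha$. If $\sup_z\mathrm{dist}_m(\Sigma_u(z))>2w$, it accepts only when the band fails to cover. Hence $\mathcal D\le2\mathcal W$.

*Identification.* Take standard normal factors in the base model, and let $b$ be the first column of $B_0$. Replace $b$ by $(1-1/N)^{1/2}b$ and $\Sigma_u=I$ by $I+bb'/N$. The law of the data is unchanged. Since $\|bb'/N\|_N=N^{-1/2}$ and $\|bb'/N\|_{\max}\le2K/N$, inequality (A.2) gives, for large $T$,

$$\mathcal D\ge\tfrac12N^{-1/2}.\tag{A.9}$$

*Sampling error.* Divide $[0,1]$ into intervals of equal length $h\asymp(\sqrt p/T)^{1/(2\gamma+1)}$. At least half of them contain at most $2Th$ states. Choose one of these at random, and change the base model to $\Sigma_u(z)=I+\kappa\psi(z)M_2$. Reveal the factors.

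Fix the interval and put $x_t=\kappa^2\psi(z_t)^2$. Let $\tilde M_2$ be an independent copy of $M_2$. Gaussian integration shows that the mixture likelihood ratio has second moment

$$\mathsf E\prod_t\det(I-x_tM_2\tilde M_2)^{-1/2}=\mathsf E\prod_t\det(I_{N/2}-x_tO)^{-1}$$

under the base model.

By Molien's formula, the coefficient of $\prod_tx_t^{k_t}$ on the right is the dimension of a space of polynomials in vectors $y_t\in\mathbb R^{N/2}$. These are the orthogonally invariant polynomials that are homogeneous of degree $k_t$ in $y_t$. By the first fundamental theorem for the orthogonal group (Weyl, 1939), this space is spanned by monomials in the inner products $y_s'y_t$. The second moment is therefore at most

$$\prod_{s\le t}(1-x_sx_t)^{-1}\le\exp\Big\{2\Big(\sum_tx_t\Big)^2\Big\}\le\exp(Cc_*^4p).$$

Under the base model, the likelihood ratios of different intervals are independent with mean one. The chi-squared divergence of the full mixture is thus at most $2h\exp(Cc_*^4p)$, which tends to zero if $c_*$ is small. Hence

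$$\mathcal D\ge c(\sqrt p/T)^{\gamma/(2\gamma+1)}.\tag{A.10}$$

*Estimation under sparsity.* Take one interval of length $h\asymp(\log N/T)^{1/(2\gamma+1)}$ that contains at most $2Th$ states. Use the preceding perturbation, with $O$ now a uniformly random permutation matrix. These models lie in $\mathcal M(0,2)$. Their Kullback–Leibler divergences from the base model are at most

$$2ThN\kappa^2\le Cc_*^2N\log N.$$

At the maximum of $\psi$, two of these covariance matrices lie in a common ball of radius $\kappa/4$ only if their permutations agree in at least $N/4$ places. Such a ball therefore has prior mass at most $1/\lceil N/4\rceil!\le e^{-cN\log N}$. Fano's inequality in its distance-based form (Duchi and Wainwright, 2013) shows that any estimator is within $\kappa/4$ of the truth with average probability at most

$$\frac{Cc_*^2N\log N+\log2}{cN\log N}.$$

For small $c_*$ this is below $1/2$, and so below $1-2\alpha$. Applying this to the centre of a band gives

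$$\mathcal W\ge\mathcal W^\circ\ge c(\log N/T)^{\gamma/(2\gamma+1)}.\tag{A.11}$$

*Part (a).* The third term in (1.2) is at least the second exactly when $\nu\le\nu_+$. In that case (A.9) and (A.10) match the upper bound up to $T^{o(1)}$. If $\nu>\nu_-$, then $N^{-1/2}=o(\omega_{0,m})$. If in addition $\nu<\nu_+$, then $\rho=o(\omega_{0,m})$. The remaining claims follow from (A.11) and the upper bounds.

*Part (b).* It remains to treat $\nu>\nu_+$. Since $\nu_+>3$ and $n\le T$, the first condition in (A.3) holds. Take $d=1/T$, so that $n_0=0$. For small $\delta>0$, let

$$h=\min\left\{1,\left(\frac{N}{T^{1+4\beta+5\delta}\log^2N}\right)^{1/(4\gamma+1)}\right\}.$$

Then $Th\to\infty$ and $n\le2Th$. The second condition in (A.3) holds for large $T$, because its left side is at most $CT^{-2\beta-\delta/2}$. Lemma 4 gives $\mathcal D\ge c_*h^\gamma/2$. As $\delta$ is arbitrary, $\mathcal D\ge T^{-R(\nu)-o(1)}$.

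If $\nu>1+4\beta$, then $h=1$ for small $\delta$, so $\mathcal D\ge c_*/2$. The statements about $\mathcal W$ follow from $\mathcal D\le2\mathcal W$.

*Part (c).* Assumption 1 holds with probability tending to one, and again $n^3/N\to0$. For $\nu>\nu_+$, take the interval $[0,h]$ with

$$h=T^{-(1-\delta)/(2\gamma+1)},\qquad d=T^{-1-8\delta}.$$

The expected number of non-isolated states in the interval is at most $CT^2hd$. With probability tending to one, therefore, $1\le n\le CTh$ and $n_0\le T^{1-7\delta}h$.

Since $Th\kappa^2\le T^\delta$, the left side of the third condition in (A.3) is $O(T^{-\delta/2})$. The left side of the second condition is

$$T^{-\gamma/(2\gamma+1)-\nu/2+O(\delta)+o(1)}.$$

Because $\nu>\nu_+$, this is smaller than $d^{2\beta}=T^{-2\beta-16\beta\delta}$ for small $\delta$. Lemma 4 gives $\mathcal D\ge cT^{-(1-\delta)\gamma/(2\gamma+1)}$, which exceeds $\mathcal W^\circ$ by a power of $T$.

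For $\nu>1+8\beta$, take $h=1$ and $d=T^{-2-\delta}$. Then $n_0=0$ with probability $1-O(T^{-\delta})$, and (A.3) holds for small $\delta$. Hence $2\mathcal W\ge\mathcal D\ge c_*/2$. ∎
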